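# The Complexity of Reverse Convex Quadratic Programming and of Its Exact Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of minimizing a concave quadratic function over a polytope under arbitrarily many concave quadratic constraints, all with rational data. The decision problem is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, that is, nondeterministic polynomial time with exact arithmetic at unit cost. When the optimal value is supplied, deciding whether a penalty parameter is exact is complete for the complementary class. Consequently, neither reverse convex quadratic feasibility nor the packing of balls into a polytope is complete for the existential theory of the reals, unless that class equals $\mathrm{NP}^{\mathrm{PosSLP}}$. The feasibility problem is also polynomially equivalent to that of mixed zero-one convex quadratic systems. The upper bound for feasibility over a polytope extends to concave polynomials of fixed degree with a given lower bound on their curvature.

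## 1. Introduction

Consider a non-empty polytope $K\subset\mathbb R^n$, concave functions $f,g_1,\dots,g_m$, and the reverse convex program

$$\alpha=\inf\{f(x):x\in K,\ g_i(x)\le0,\ i=1,\dots,m\}.\tag{P}$$

Moving the constraints into the objective gives the d.c. (difference of convex functions) programs

$$\alpha(t)=\inf\{f(x)+t\max(0,g_1(x),\dots,g_m(x)):x\in K\}.\tag{$\mathrm P_t$}$$

We call $t\ge0$ *exact* if $\alpha(t)=\alpha$. For one constraint which is non-negative on $K$, Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu [11] proved that a feasible problem (P) has exact parameters, and that it has a solution at a vertex of $K$. Exact penalty for more general concave and d.c. constraints is studied in [10]. The hardness of checking a related parameter in bilevel programming is shown in [9].

For rational quadratic data, the vertex found in [11] is a short certificate, so that decision problem belongs to NP. With many constraints, the optimal value may be an algebraic number of exponential degree. Methods for a fixed number of quadratics [7] no longer give polynomial bounds; see [4] for the difficulties with rational certificates in polynomial optimization. The problem is NP-hard and belongs to the class $\exists\mathbb R$ of problems reducible to the existential theory of the reals. To our knowledge, its exact complexity has remained open.

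The same gap appears elsewhere. Miltzow and Schmiermann [12] proved, under mild assumptions, that addition together with one convexly and one concavely curved inequality gives an $\exists\mathbb R$-complete problem. Their classification leaves out the purely concave case. Many packing problems are $\exists\mathbb R$-complete [1], but those results do not cover the packing of discs into a square, which is reverse convex and NP-hard [5].

Our main result (Theorem 3) settles the question for rational quadratic data. The decision version of (P) is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, where PosSLP is the problem of finding the sign of an integer given by an arithmetic circuit [2]. Given $\alpha$, the exactness of $t$ is complete for the complementary class. The upper bound rests on a substitute for the vertex property: exponentially many digits of a nearly optimal feasible point can be produced by polynomially many arithmetic operations, however ill-conditioned the problem is.

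Several earlier ideas are used. A Kuhn–Tucker point of a reverse convex program solves a convex program with the active constraints reversed; this goes back to Ueing [14], see also [8]. Newton's method is combined with a PosSLP oracle in [2, 6], and the treatment of one scale at a time recalls the layered steps of [15]. PosSLP-hardness was known for semidefinite feasibility [13]. Our lower bound gives it already for convex quadratic inequalities.

Section 2 fixes the model of computation and lists problems of the form (P). Section 3 obtains the upper bounds from Lagrangian duality. Section 4 obtains the lower bounds from an exact penalty construction, proves the main result, and ends with constraints of higher degree.

## 2. The Model of Computation and Problems of the Form (P)

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the spectral norm. Affine functions count as quadratic.

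### 2.1. Arithmetic Circuits

A *circuit* is a finite list of numbers, called lines, which starts with $0,1$. Each further line is the sum, difference, product or quotient of two earlier lines. Its *length* is the number of lines. For example, $2^{-2^q}$ has a circuit of length $O(q)$. A circuit may also have input variables.

PosSLP asks whether the last line of a circuit without inputs or divisions is positive. By storing numerators and denominators separately, a PosSLP oracle also determines signs in circuits with divisions, and detects division by zero. Put

$$\mathcal N=\mathrm{NP}^{\mathrm{PosSLP}}.$$

Then $\mathrm{NP}\subseteq\mathcal N\subseteq\exists\mathbb R$. A machine for $\mathcal N$ guesses only bits, whereas $\exists\mathbb R$ allows real guesses. Neither inclusion is known to be strict. Hardness always refers to polynomial-time many-one reductions.

We use one consequence of real algebraic geometry.

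**Lemma 1.** *There is a polynomial $p$ with the following property. Let $E\subset\mathbb R$ be defined by an existential formula of length $s$, whose polynomials may be given by circuits. Then every non-zero boundary point $\tau$ of $E$ satisfies*

$$2^{-2^{p(s)}}<|\tau|<2^{2^{p(s)}}.$$

*Proof.* Introduce a quantified variable for each line, so that all degrees are at most two. Quantifier elimination [3, Theorem 14.16] describes $E$ by univariate integer polynomials whose degrees and coefficient bit sizes are $2^{s^{O(1)}}$. A boundary point is a root of a non-zero one of these. Apply Cauchy's bounds on roots. ∎

### 2.2. Reverse Convex Feasibility

Denote by (RC) the following problem: given concave quadratic functions $g_1,\dots,g_m$ with rational coefficients, is there $x\in\mathbb R^n$ with $g_i(x)\le0$ for all $i$?

For rational quadratic data, the question "$\alpha\le\beta$?" is an instance of (RC), since $f-\beta$ and the affine functions defining $K$ are concave. As in [11], zero-one variables are expressed by $u\in[0,1]^r$ and $\sum u_i(1-u_i)\le0$.

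### 2.3. Packing of Balls

Balls with centres $x_i$ and given rational radii $r_i$ have disjoint interiors if and only if

$$(r_i+r_j)^2-|x_i-x_j|^2\le0\qquad(i\ne j).$$

The $i$-th ball lies in the half-space $a^Tx\le\beta$ if and only if $a^Tx_i\le\beta$ and $r_i^2|a|^2-(\beta-a^Tx_i)^2\le0$. Thus packing given balls into a rational polytope is an instance of (RC), even when the dimension is part of the input.

### 2.4. Addition and One Concave Relation

Conjunctions of constraints of the types

$$x=1,\qquad x\ge0,\qquad x+y=z,\qquad y\le x^2\tag{1}$$

are instances of (RC). Conversely, a rational concave quadratic can be written as $-\ell_0-\sum c_j\ell_j^2$, with rational affine $\ell_j$ and rational $c_j>0$. It is non-positive exactly when $\ell_0+\sum c_jy_j\ge0$ for some $y_j\le\ell_j^2$. Rational linear relations reduce to additions by clearing denominators and repeated doubling. Hence satisfiability of (1) is polynomially equivalent to (RC).

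## 3. Lagrangian Duality and Short Circuits

Let $h_0,\dots,h_k$ be convex quadratic functions on $\mathbb R^n$ with $\nabla^2h_0\succeq I$. For $\lambda\in\mathbb R^k_+$, put

$$L(x,\lambda)=h_0(x)+\sum_{i=1}^k\lambda_ih_i(x),$$

and let $x(\lambda)$ be the minimizer of $L(\cdot,\lambda)$. It is obtained by solving a linear system. We begin with a general result on the system

$$\nabla_xL(x^*,\lambda^*)=0,\qquad h_i(x^*)=0,\quad\lambda_i^*>0\quad(1\le i\le k).\tag{2}$$

**Theorem 1.** *Let the coefficients of $h_0,\dots,h_k$ be given by circuits, with total input size $s$. Assume that (2) holds and that $\nabla h_1(x^*),\dots,\nabla h_k(x^*)$ are linearly independent. Then, for every integer $q\ge1$, a circuit of length polynomial in $s+q$ computes $\lambda>0$ and $x(\lambda)$ such that*

$$|x(\lambda)-x^*|\le2^{-2^q},\qquad L(x(\lambda),\lambda)\ge h_0(x^*)-2^{-2^q}.$$

The available bound on the condition number of (2) is doubly exponential. The usual convergence theorem for Newton's method would therefore ask for exponentially many correct digits at the start. We avoid this by releasing the multipliers one at a time.

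*Proof.* The case $k=0$ is immediate, so let $1\le k\le n$.

*(a) The operations.* Given $\lambda>0$, let $x=x(\lambda)$ and $M=\nabla_x^2L(\cdot,\lambda)$, and let $B$ have columns $\nabla h_1(x),\dots,\nabla h_j(x)$. A *$j$-step* adds

$$\Delta=(B^TM^{-1}B)^{-1}\big(h_1(x),\dots,h_j(x)\big)^T$$

to the first $j$ multipliers and leaves the others unchanged. It costs $O(n^3)$ arithmetic operations. It commutes with invertible affine changes of $x$, and with the rescalings $h_i\mapsto c_ih_i$, $\lambda_i\mapsto\lambda_i/c_i$.

*(b) Normalization.* The following coordinates are used only in the analysis. Put

$$H=\nabla_x^2L(\cdot,\lambda^*),\qquad y=H^{1/2}(x-x^*),\qquad\lambda_i=\lambda_i^*(1+\mu_i).$$

Then $\lambda_i^*h_i=a_i^Ty+\frac12y^TA_iy$, where the $a_i$ are linearly independent, $A_i\succeq0$ and $\sum A_i\preceq I$. Consequently $A(\mu)=\sum\mu_iA_i$ satisfies

$$\|A(\mu)\|\le|\mu|.\tag{3}$$

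Shorter vectors are padded with zeros in this notation. In the new coordinates, $M=I+A(\mu)$ and

$$L=h_0(x^*)+\tfrac12y^TMy+\sum\mu_ia_i^Ty.$$

From now on $y$ denotes the minimizer and $\eta=|y|$. Thus

$$My=-\sum\mu_ia_i,\qquad\min L(\cdot,\lambda)=h_0(x^*)-\tfrac12y^TMy.\tag{4}$$

Order the constraints by column pivoting: among the remaining vectors, $a_j$ has the greatest distance $d_j$ from $\operatorname{span}(a_1,\dots,a_{j-1})$. Then $d_1\ge\dots\ge d_k>0$. Set $d_{k+1}=0$.

The matrix $J_j=[a_1,\dots,a_j]$ factors as $Q\operatorname{diag}(d_1,\dots,d_j)U$. Here $Q$ has orthonormal columns and $U$ is unit upper triangular with entries in $[-1,1]$. Back substitution bounds the absolute row and column sums of $U^{-1}$ by $2^{j-1}$. Hence

$$|J_j\nu|\ge\sigma_j|\nu|\quad(\nu\in\mathbb R^j),\qquad\sigma_j:=2^{-k}d_j.\tag{5}$$

*(c) One step.* We claim that if $|\mu|\le1/4$ and $\eta\le\sigma_j/20$, then the $j$-step is defined and its result satisfies

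$$|\mu^+-\mu|\le\frac{5\eta}{\sigma_j},\qquad\eta^+\le\frac{30\eta^2}{\sigma_j}+8k\,d_{j+1}|\mu|.\tag{6}$$

Write $\sigma=\sigma_j$, $C=M^{-1/2}B$ and $z=M^{1/2}y$. We have $\frac34I\preceq M\preceq\frac54I$ and $B\nu=J_j\nu+A(\nu)y$. By (3) and (5), the least singular value of $C$ is at least $\sigma/2$.

The vector of the first $j$ constraint values is $B^Ty-e$, where $e_i=\frac12y^TA_iy\ge0$ and $|e|\le\eta^2/2$. Therefore $\Delta=(C^TC)^{-1}(C^Tz-e)$. If $\Pi$ is the orthogonal projector onto the range of $C$, then

$$|\Delta|\le\frac{4\eta}{\sigma}+\frac{2\eta^2}{\sigma^2}\le\frac{5\eta}{\sigma}\le\frac14,\qquad|C\Delta-\Pi z|\le\frac{\eta^2}{\sigma}.$$

Decompose $\sum\mu_ia_i=J_j\nu+\xi$, with $\xi$ orthogonal to the range of $J_j$. The ordering gives $|\xi|\le kd_{j+1}|\mu|$, while (4) and (5) give $|\nu|\le2\eta/\sigma$. By (4),

$$z=-C\nu+M^{-1/2}\big(A(\nu)y-\xi\big).$$

It follows that $|z-\Pi z|\le4\eta^2/\sigma+2|\xi|$, and so

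$$|z-C\Delta|\le5\eta^2/\sigma+2|\xi|.$$

Finally, $M^+=M+A(\Delta)\succeq I/2$ and

$$M^+y^+=My-J_j\Delta=M^{1/2}(z-C\Delta)+A(\Delta)y.$$

Thus $\eta^+\le30\eta^2/\sigma+8|\xi|$, which proves (6).

*(d) The stages.* Put $\Lambda=200k2^k$ and $\delta_j=\Lambda^{j-k-1}$ for $0\le j\le k$. Define the targets

$$\theta_j=\delta_{j+1}\sigma_{j+1}\quad(j<k),\qquad\theta_k=2^{-2^q}.$$

Start with $|\mu|\le\delta_0$. For $j=1,\dots,k$, stage $j$ performs $j$-steps as long as $\eta>\theta_j$. We show that at its beginning

$$|\mu|\le\delta_j,\qquad\eta\le\delta_j\sigma_j.\tag{7}$$

For $j=1$, this follows from (4), since $\eta\le2kd_1\delta_0$.

Assume (7). While $|\mu|\le11\delta_j$ and $\eta\le\delta_j\sigma_j$, estimate (6) applies and gives

$$\eta^+\le30\eta^2/\sigma_j+\theta_j/2.$$

So either the step ends the stage, or

$$60\eta^+/\sigma_j\le(60\eta/\sigma_j)^2.\tag{8}$$

Initially $60\eta/\sigma_j\le60\delta_j\le1/2$. Hence the values of $\eta$ at which successive steps are taken decrease by a factor of at least two. By (6), the displacement of $\mu$ within the stage is at most $10\delta_j$. By induction on the steps, the two conditions above therefore hold whenever a step is taken.

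By (8), the stage ends after at most $2+\log_2\log_2(2+\sigma_j/\theta_j)$ steps. For $j<k$, condition (7) then holds with $j+1$. After stage $k$, the required estimates follow from (4) and $H\succeq I$.

*(e) The length.* System (2) has only one solution. Indeed, its $x$-part must be the minimizer of the strictly convex function $h_0$ on $\{h_1\le0,\dots,h_k\le0\}$, and linear independence then determines the multipliers.

The numbers $d_j^2$ are the pivots of the Gram matrix with entries

$$\lambda_i^*\lambda_l^*\nabla h_i(x^*)^TH^{-1}\nabla h_l(x^*).$$

Thus each singleton $\{\lambda_i^*\}$ and $\{d_j^2\}$ has an existential definition of polynomial length. By Lemma 1, the logarithms of these numbers have absolute value at most $2^{s^{O(1)}}$. Every stage therefore has polynomially many steps.

For the start, round each $\lambda_i^*$ to $O(k^2)$ significant binary digits, so that $|\mu|\le\delta_0$. The binary exponent has polynomially many digits, so the rounded number has a circuit of polynomial length. The starting values, the ordering and the numbers of steps are written into the circuit, of which only the existence is asserted. ∎

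**Theorem 2.** *Let all functions be quadratic, with coefficients given in binary or by circuits, and let $s$ be the input size.*

(i) *If (P) is feasible, then for each $q\ge1$ a circuit of length polynomial in $s+q$ computes a point within $2^{-2^q}$ of a feasible point $x^*$ with $f(x^*)\le\alpha+2^{-2^q}$.*

(ii) *Problem (RC) belongs to $\mathcal N$.*

(iii) *Feasibility of a system of convex quadratic inequalities belongs to $\mathcal N\cap\mathrm{co}\mathcal N$.*

*Proof.* (i) By Lemma 1, $|x|\le R=2^{2^p}$ on $K$, with $p$ polynomial in $s$. Put

$$h_0=\tfrac12|x|^2-R^22^{2^q}f,$$

and let $x^*$ maximize $h_0$ on the feasible set. Then $f(x^*)\le\alpha+2^{-2^q}$.

Write all constraints, including those of $K$, as $h_i\ge0$ with $h_i$ convex. Suppose that $\nabla h_i(x^*)^Td\ge0$ for all active $i$. By convexity, $x^*+\tau d$ is feasible for small $\tau>0$, so $\nabla h_0(x^*)^Td\le0$. By the theorems of Farkas and Carathéodory, $-\nabla h_0(x^*)$ is a positive combination of a linearly independent, possibly empty, family of active gradients. Apply Theorem 1 to this family.

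(ii) Apply Lemma 1 to the least squared norm of a feasible point. It shows that we may add constraints $\pm x_l-R\le0$, with $R=2^{2^p}$ and $p$ polynomial in $s$, without affecting feasibility. Count these among the $g_i$. Then $\max_ig_i$ attains its minimum.

By Lemma 1 again, there is $\varepsilon=2^{-2^{p'}}$, with $p'$ polynomial in $s$, such that the system is feasible whenever some $x$ satisfies $\max_ig_i(x)\le\varepsilon$. The machine guesses a circuit for such an $x$ and checks the inequalities with the oracle. If the system is feasible, (i) with $f=0$ provides a circuit of polynomial length, because the $g_i$ have Lipschitz constants at most $2^{2^{s^{O(1)}}}$ near the box.

(iii) Let the system be $h_i(x)\le0$. Lemma 1 gives $R\ge1$ and $\varepsilon>0$, with short circuits, such that:

- a feasible system has a solution with $|x|\le R$;
- the system is feasible if some $x$ satisfies $|x|\le3R$ and $\max_ih_i(x)\le\varepsilon$.

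Consider the convex program

$$\min\Big\{\tfrac12(|x|^2+\tau^2):h_i(x)\le\frac{\varepsilon\tau}{3R}\ \text{for all }i\Big\}.$$

It satisfies Slater's condition. After Carathéodory's reduction of the multipliers, Theorem 1 applies to its solution.

If the original system is feasible, this solution has $|x|\le R$ and $h_i(x)\le\varepsilon/3$. A short circuit then computes a point with $|x|\le3R$ and $h_i(x)\le\varepsilon$, which certifies feasibility.

If the system is infeasible, the optimal value exceeds $9R^2/2$. A short circuit then computes non-negative multipliers whose dual value exceeds $R^2/2$. This can be checked with the oracle, and it certifies infeasibility by weak duality. ∎

## 4. Exact Penalty and Completeness

To simulate a circuit, we must impose non-linear equations using concave inequalities alone. We shall encode each line by a point of a unit sphere. The sphere equations are redundant, but their curvature makes every branch of an exact penalty function concave.

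A *bounded circuit* has inputs $u\in[-1,1]^r$. Each line is an input, a rational constant, or one of

$$v_1+v_2,\qquad v_1-v_2,\qquad v_1v_2,\qquad v_1/(1-v_2)$$

for earlier lines $v_1,v_2$. For all inputs, every line must lie in $[-1,1]$, and $|v_2|\le1/2$ must hold in each division.

**Proposition 1.** *Let a bounded circuit with $N$ lines compute $v(u)$, and let $\kappa\in\{-1,1\}$. One can construct in polynomial time a rational $\omega\in(0,1]$ depending only on $N$, a cube $Z$, and rational quadratic functions $G_a(u,z)$ such that each $\kappa G_a$ is convex and*

$$\min_{z\in Z}\max_aG_a(u,z)=\kappa|u|^2-\omega\,\frac{v(u)}{1+v(u)^2}\qquad(u\in[-1,1]^r).\tag{9}$$

*Proof.* Represent a number $v$ by the matrix

$$P(v)=\frac{\hat v\hat v^T}{1+v^2},\qquad\hat v=(1,v)^T.$$

Its entries form a unit vector. For each line we introduce one or two blocks of variables, with equations as follows.

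For a constant $v$, use $P-P(v)=0$. For an input $u_i$, use

$$P_{12}=u_iP_{11},\quad P_{21}=u_iP_{11},\quad P_{22}=u_iP_{12},\quad P_{11}+P_{22}=1.$$

This linear system in $P$ has determinant $\pm(1+u_i^2)$ and solution $P(u_i)$.

For each operation $v=v_1\circ v_2$, there is a fixed $2\times4$ integer matrix $F$ such that $F(\hat v_1\otimes\hat v_2)=\vartheta\hat v$, where $\vartheta=1$ or $\vartheta=1-v_2$. Let $P_1,P_2$ be the blocks of the operands. Introduce first a block $Y$ and then a block $P$, with equations

$$Y-P_1\otimes P_2=0,\qquad\operatorname{tr}(FYF^T)P-FYF^T=0.$$

At the correct values, the entries of $Y$ also form a unit vector, and $\operatorname{tr}(FYF^T)\ge1/16$.

We obtain at most $2N$ blocks $z_1,z_2,\dots$, each with at most 16 entries. Their equations have the form

$$e_j(u,z):=C_j(u,z_{<j})z_j-p_j(u,z_{<j})=0,$$

where the matrix $C_j$ is affine and the vector $p_j$ is quadratic. Let $Z$ be the cube in which all entries lie in $[-1,1]$.

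Fix $u$, and let $\bar z\in Z$ consist of the correct values. Then $|\bar z_j|=1$, and the inverses of $C_j(u,\bar z_{<j})$ are bounded by an absolute constant. For $z\in Z$, put $\epsilon_j=|z_j-\bar z_j|_\infty$. Suppressing $u$, we have

$$e_j(z)=C_j(\bar z)(z_j-\bar z_j)+[C_j(z)-C_j(\bar z)]z_j-[p_j(z)-p_j(\bar z)].$$

Apart from constant terms, there are only finitely many types of equation. Hence, for an absolute integer $c\ge1$,

$$\epsilon_j\le c|e_j|_\infty+c\sum_{i<j}\epsilon_i.\tag{10}$$

Choose $c$ so that it also bounds the sum of the absolute quadratic coefficients in each component $e_{j,l}$. Set

$$T=132cN,\qquad w=(2cT)^{-2},\qquad\omega=w^{2N}.$$

Multiply (10) by $w^j$ and sum over $j$. Since $cw/(1-w)\le1/2$, we obtain the error bound

$$\sum_jw^j\epsilon_j\le4cN\max_jw^j|e_j|_\infty.\tag{11}$$

Let $o(z)$ be the entry $P_{12}$ of the output block, and put $\Omega(z)=\sum_jw^j(|z_j|^2-1)$. Define

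$$G_{j,l,\pm}(u,z)=\kappa\big(|u|^2+\Omega(z)\big)-\omega\,o(z)\pm Tw^je_{j,l}(u,z).$$

On $Z$ we have $\big||z_j|^2-1\big|\le32\epsilon_j$. Thus (11) gives

$$|\Omega(z)|+\omega|o(z)-o(\bar z)|\le33\sum_jw^j\epsilon_j\le T\max_jw^j|e_j|_\infty.$$

Therefore $\max G_{j,l,\pm}\ge\kappa|u|^2-\omega\,o(\bar z)$, with equality at $z=\bar z$. This proves (9).

It remains to check convexity. The quadratic part of $|u|^2+\Omega$ is

$$Q=|u|^2+\sum_jw^j|z_j|^2.$$

Regard $u$ as block $0$. Each quadratic monomial of $e_{j,l}$ has one factor in a block of index at most $j$, and the other in a block of index at most $j-1$. Its absolute value is therefore at most $w^{-j+1/2}Q$. The quadratic part of $Tw^je_{j,l}$ is thus bounded in absolute value by $cT\sqrt w\,Q=Q/2$. Hence $\kappa G_{j,l,\pm}$ is convex. ∎

The main result follows by combining this construction with Theorem 2.

**Theorem 3.** *Let all functions be quadratic, with rational coefficients written in binary.*

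(i) *Problem (RC) and the decision version of (P) are $\mathcal N$-complete. Hardness holds when $K$ is a box.*

(ii) *Given a feasible problem (P), a rational $t>0$, and a rational number promised to equal $\alpha$, deciding whether $t$ is exact is $\mathrm{co}\mathcal N$-complete. Hardness holds with $t=1$ and $\alpha=0$.*

(iii) *Feasibility of convex quadratic inequalities in continuous and zero-one variables is $\mathcal N$-complete. Without zero-one variables, it is PosSLP-hard.*

*Proof.* Fix a language in $\mathcal N$ and an input word. Encode a run of its machine, including the oracle queries and answers, by $u\in\{0,1\}^r$. By the Cook–Levin construction, polynomially many clauses express that $u$ is an accepting run, provided that the recorded answers are correct. A clause holds if and only if twice the sum of its literals, minus one, is positive.

Pad the queries to a fixed number and length. Encode each by indicator bits $u_{b,i,j,\circ}$, stating that line $b$ is $v_i\circ v_j$. Its lines are then computed by

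$$v_b=\sum_{i,j<b}\ \sum_{\circ\in\{+,-,\times\}}u_{b,i,j,\circ}\,(v_i\circ v_j).$$

An answer bit $\beta$ for a query with last line $v$ is correct if and only if $(2\beta-1)(2v-1)>0$.

We have thus constructed polynomially many division-free circuits $\pi_l(u)$. They take odd integer values on $\{0,1\}^r$, and the word is accepted if and only if some binary $u$ makes all of them positive.

To make these circuits bounded, represent each line as $a/b$, with $|a|\le1$ and $0<b\le1$. Inputs and the constants $0,1$ have denominator $1$. For products, and for sums or differences, use respectively

$$(a_1a_2,\ b_1b_2),\qquad\big(\tfrac12a_1b_2\pm\tfrac12a_2b_1,\ \tfrac12b_1b_2\big).$$

The final numerator $V_l(u)$ is computed by a bounded circuit and has the sign of $\pi_l(u)$.

(i) Membership is Theorem 2(ii). For hardness, apply Proposition 1 with $\kappa=-1$ to each $V_l$, using separate variables $z^l\in Z_l$. On $K=[0,1]^r\times\prod_lZ_l$, define the concave functions

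$$g_{l,a}=G_{l,a}(u,z^l)+\sum_iu_i+W\sum_iu_i(1-u_i).$$

Here $W$ is twice a bound on the absolute values of all partial derivatives of the functions $G_{l,a}+\sum u_i$ on $K$. Since $\min(u_i,1-u_i)\le2u_i(1-u_i)$, rounding $u$ to a nearest binary vector increases none of the $g_{l,a}$. For binary $u$ we have $|u|^2=\sum u_i$. Writing $\Gamma=\max g_{l,a}$, we deduce from (9) that

$$\Gamma^*:=\min_K\Gamma=\min_{u\in\{0,1\}^r}\max_l\frac{-\omega_lV_l(u)}{1+V_l(u)^2}.$$

Thus $\Gamma^*<0$ if the word is accepted, and $\Gamma^*>0$ otherwise.

(ii) Always $\alpha(t)\le\alpha$. By Lemma 1, strict inequality implies $\alpha(t)\le\alpha-\varepsilon$, for a fixed $\varepsilon>0$ with a short circuit. Hence $t$ fails to be exact if and only if the system

$$x\in K,\qquad\tau\ge0,\qquad g_i(x)\le\tau,\qquad f(x)+t\tau\le\alpha-\varepsilon$$

is feasible. Theorem 2(ii) gives membership in $\mathrm{co}\mathcal N$.

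For hardness, scale the functions in (i) so that $|g_{l,a}|\le1/2$ on $K$, and consider

$$\min\{b(3-4b):(x,b)\in K\times[0,1],\ g_{l,a}(x)+2b-1\le0\ \text{for all }l,a\}.$$

Points with $b=0$ are feasible, and every feasible point has $b\le3/4$. So $\alpha=0$. For $t=1$, the penalized objective is non-negative when $b\le3/4$. When $b\ge3/4$, it equals

$$\Gamma(x)+(1-b)(4b-1).$$

Therefore $\alpha(1)=\min(0,\Gamma^*)$, and $t=1$ is exact if and only if the word is rejected.

(iii) For membership, guess the binary variables and apply Theorem 2(iii). For hardness, use Proposition 1 with $\kappa=1$, and impose

$$u\in\{0,1\}^r,\qquad z^l\in Z_l,\qquad G_{l,a}(u,z^l)-\sum_iu_i\le0.$$

By (9), this system is feasible if and only if the word is accepted. For a single PosSLP instance with last line $v$, the same construction applies to $\pi=2v-1$ with $r=0$. ∎

*Remark 1.* (i) Satisfiability of the constraints (1) is $\mathcal N$-complete. This problem and (RC) are $\exists\mathbb R$-complete if and only if $\exists\mathbb R=\mathcal N$. They belong to NP if and only if PosSLP does. For the last assertion, note that $v\mapsto1-v$ reduces PosSLP to its complement.

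(ii) Packing balls of rational radii into a rational polytope belongs to $\mathcal N$. In particular, packing discs into a square is not $\exists\mathbb R$-hard unless $\exists\mathbb R=\mathcal N$. We do not claim that packing is $\mathcal N$-hard.

(iii) Adding a single convex quadratic constraint to (RC) gives an $\exists\mathbb R$-complete problem. Indeed, arbitrary quadratic equations $p_i(x)=0$ can be replaced by

$$|x|^2\le\tau,\qquad\pm p_i(x)+W(\tau-|x|^2)\le0,$$

and the latter functions are concave for large $W$.

Our last result uses Proposition 1 to extend the upper bound beyond degree two. Localization by a second-order Taylor expansion is also used in [12].

**Proposition 2.** *Fix $D\ge2$. Suppose that we are given a rational polytope $K$, a rational $\gamma\in(0,1]$, and functions*

$$g_i(x)=c_i(x)-\varphi_i(B_ix)$$

*with rational data, where $c_i$ is concave quadratic, $B_i$ is a matrix, and $\varphi_i$ is a polynomial of degree at most $D$. The term $\varphi_i$ may be absent. Under the promise that $\nabla^2\varphi_i\succeq\gamma I$ on $B_iK$ whenever it is present, feasibility of $x\in K$, $g_i(x)\le0$ belongs to $\mathcal N$.*

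*Proof.* By Lemma 1, choose $\varepsilon=2^{-2^q}$, with $q$ polynomial in the input size, such that feasibility of $g_i\le2\varepsilon$ on $K$ implies feasibility of $g_i\le0$.

Let $\rho=2^{-p}$, where $p$ will be polynomial in the input size. Guess a rational $\bar x\in K$, and require each vector $u^i=B_i(x-\bar x)/\rho$ to have entries in $[-1,1]$. Every $x\in K$ is covered by some $\bar x$ of polynomial size: express $x$ as a convex combination of at most $n+1$ vertices and round the weights.

Taylor's formula and the promise give

$$g_i(x)=\tilde c_i(x)+\tfrac12\gamma\rho^2\big(-|u^i|^2-\rho\,r_i(u^i)\big).\tag{12}$$

Here $\tilde c_i$ is concave quadratic and $r_i$ has degree at most $D$. The absolute values of the coefficients of $r_i$ sum to at most $2^{p_0}$, where $p_0$ is polynomial in the input size and independent of $\bar x$ and $\rho\le1$.

Now let $a(u)$ be any polynomial of degree at most $D$ whose absolute coefficients sum to at most $1/8$. Compute it monomial by monomial. Then, starting from $v=0$, perform $q$ Newton steps

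$$v\leftarrow\frac{a-av^2}{1-2av}$$

for the equation $av^2-v+a=0$. This equation has a root $v^*$ with $|v^*|\le1/4$, and

$$v^+-v^*=\frac{a(v-v^*)^2}{2av-1}.$$

Hence $|v|\le1/2$ throughout, the circuit is bounded, and its output satisfies $|v/(1+v^2)-a|\le\varepsilon$. Its length is polynomial and does not depend on the values of the coefficients of $a$. The number $\omega$ of Proposition 1 is therefore known before $\rho$ is chosen.

Choose $p$ so that $\rho2^{p_0}/\omega\le1/8$ for every constraint, and take $a=\rho r_i/\omega$. Proposition 1 with $\kappa=-1$ represents the bracket in (12), up to an error of $\varepsilon$, as $\min_z\max_bG_{i,b}(u^i,z)$. Consider the constraints

$$\tilde c_i(x)+\tfrac12\gamma\rho^2G_{i,b}(u^i,z^i)\le\varepsilon\quad\text{for all }i,b,$$

together with the linear constraints on $x,u^i,z^i$. Constraints without a term $\varphi_i$ are kept unchanged. This is an instance of (RC) with coefficients given by circuits.

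If the original system is feasible, this instance is feasible for some guess $\bar x$. Conversely, any of its solutions satisfies $x\in K$ and $g_i(x)\le2\varepsilon$, so the original system is feasible. Theorem 2(ii) completes the proof. ∎

*Remark 2.* The curvature assumption is used in (12). We do not know whether Proposition 2 holds for all concave polynomials of fixed degree.
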